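\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\ii}{{\bf i}}
\newcommand{\Z}{\mathbb{Z}}

\title{A fast substitute for the sine transform for wave equations\\ with piecewise analytic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast implementation of the absolute value block $\alpha$-circulant preconditioner of Lin and Hon needs a spatial matrix that the sine transform diagonalizes. This excludes variable coefficients and irregular domains. In this work, we construct a substitute for that transform. Let $A$ be the $m\times m$ central difference Dirichlet matrix of $-\nabla\cdot(a\nabla)$ with mesh size $h$, in a fixed dimension $d\ge2$. Assume that the boundary and the interfaces have finite upper Minkowski area, and that $a$ is piecewise analytic, each piece being constant or having only nondegenerate critical points. We construct rectangular matrices $\Phi,\Psi$ and a real diagonal matrix $\Lambda$ such that $p(A)=\Psi p(\Lambda)\Phi$ for \emph{every} polynomial $p$ of degree $O(1/h)$. Both $\Phi$ and $\Psi$ can be set up and applied to accuracy $\varepsilon$ in $O(m\log^C(m/\varepsilon))$ exact arithmetic operations. Without the condition on critical points, an approximate version holds for polynomials that are negligible on the grid-scale part of the spectrum. Under the full assumptions, and on a fixed time interval with $n$ steps, the preconditioner can then be built from the true coefficient. This gives mesh-independent MINRES convergence at a cost of $mn$ per iteration, up to logarithms. For a separable source, any time level of the solution and the whole history of any linear measurement cost only $m+n$, up to logarithms.
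\end{abstract}

\noindent{\bf Keywords:} fast transforms; matrix functions; wave equations; variable coefficients; block $\alpha$-circulant preconditioners; MINRES

\noindent{\bf Mathematics Subject Classification:} 15B05; 65F08; 65F60; 65M22; 65T50

\section{Introduction}\label{sec:intro}

Many parallel-in-time solvers for evolutionary equations collect all time levels in one block Toeplitz system and precondition it by a matrix that the fast Fourier transform (FFT) decouples in time. Examples are the block circulant preconditioner of McDonald, Pestana and Wathen \cite{MPW} and the block $\alpha$-circulant preconditioner that Liu and Wu \cite{LiuWu} applied to wave equations. See \cite{GWZ} for a survey and \cite{LLH} for a recent convergence theory. Reversing time makes such a system symmetric \cite{PW,MPW}. For the symmetrized wave equation, Lin and Hon \cite{LinHon} used a matrix square root to obtain the absolute value block $\alpha$-circulant (ABAC) preconditioner for the minimal residual (MINRES) method.

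The square root in \cite{LinHon} is evaluated by diagonalizing the spatial matrix with the discrete sine transform. That transform is lost once the coefficient varies, so Lin and Hon then replace the coefficient by its mean, a step that their convergence theorem does not cover. The underlying question is whether a variable medium has a fast transform of its own.

We answer this question positively, at the resolution that wave propagation needs. On a bounded time interval, waves do not distinguish frequencies whose difference is much smaller than one. Individual eigenvectors are therefore unnecessary, and it suffices to diagonalize all polynomials of degree about $1/h$ in the spatial matrix $A$ simultaneously. Under Assumptions \ref{as:1} and \ref{as:2} below, Theorem \ref{thm:main} does this at nearly linear cost, including the setup. In particular, an arbitrary polynomial of that degree is applied to a vector at the cost of polylogarithmically many products with $A$, instead of $1/h$ of them.

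In one dimension, fast polynomial transforms \cite{DHR} serve this purpose. In higher dimensions, the closest results concern special functions of the operator. Discrete symbol calculus \cite{DSC} treats nonoscillatory functions, such as the inverse and the square root. Demanet and Ying \cite{DY} compress the wave propagator of a smooth periodic medium. Ahmad et al.\ \cite{Ahmad} apply a single high power of a constant stencil, with general boundary conditions, in nearly linear time. Extensions to piecewise constant stencils are reviewed in \cite{Gregory}. An arbitrary polynomial of degree $1/h$ combines about $1/h$ propagators, however, so a fast method for one propagator or one shifted system does not settle our question. We know of no published method with the complexity obtained here.

Our transform represents a vector by waves emitted from a few hypersurfaces. On this representation, a polynomial in $A$ acts as a convolution in time. The idea goes back to the translation representation of Lax and Phillips \cite{LP} and to Lions' method for exact controllability \cite{Lions}. Two difficulties have to be overcome. First, the emitted waves must be computed without stepping through the whole space-time grid. For this we combine the boundary recursion of \cite{Ahmad} with a high-order product formula that has only polynomially many factors. Second, finite differences carry waves with zero group velocity, which can destroy uniform observability \cite{IZ}. We show that the gradient of the coefficient drives these waves out of suitably graded cubes.

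Our model problem is
\begin{equation}\label{eq:wave}
\begin{cases}
u_{tt}=\nabla\cdot(a\nabla u)+f &\text{in }\Omega\times(0,T],\\
u=0&\text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)=\psi_0,\quad u_t(\cdot,0)=\psi_1&\text{in }\Omega,
\end{cases}
\end{equation}
where $d\ge2$, the set $\Omega\subset(0,1)^d$ is open and nonempty, and $a:\mathbb R^d\to[a_{\min},a_{\max}]\subset(0,\infty)$.

\begin{assumption}\label{as:1}
There is a compact set $\Gamma\supset\partial\Omega$ whose $r$-neighbourhood has volume $O(r)$ for $0<r\le1$. The set $\Omega\setminus\Gamma$ is a disjoint union of finitely many open sets $\Omega_j$. On $\Omega_j$ we have $a=a_j$, where $a_j$ is real analytic, with values in $[a_{\min},a_{\max}]$, on a neighbourhood of $\overline{\Omega_j}$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $a_j$ is constant or has only nondegenerate critical points in $\overline{\Omega_j}$.
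\end{assumption}

Let $\Omega_h=\{x\in\Z^d:hx\in\Omega\}$ and $m=|\Omega_h|$, so that $m\asymp h^{-d}$ for small $h$. The spatial matrix is
\begin{equation}\label{eq:A}
(Av)(x)=\frac1{h^2}\sum_{|y-x|_1=1}a\Big(h\frac{x+y}2\Big)\big(v(x)-v(y)\big),\qquad x\in\Omega_h,
\end{equation}
with $v=0$ outside $\Omega_h$. Take $n\ge3$ time steps of size $\tau=T/n$, and put $L_a=I_m+\frac{\tau^2}2A$. Let $Z_\alpha$ be the $n\times n$ lower shift matrix with the extra entry $\alpha$ in its upper right corner, and set
\[
\mathcal C_\alpha=(I_n+Z_\alpha^2)\otimes L_a-2Z_\alpha\otimes I_m,\qquad \mathcal T=\mathcal C_0 .
\]
The implicit leap-frog scheme used in \cite{LiuWu,LinHon} is the all-at-once system $\mathcal T{\bf u}={\bf f}$. With $\mathcal Y=Y_n\otimes I_m$, where $Y_n$ is the anti-identity matrix, the symmetrized system and the ABAC preconditioner are
\begin{equation}\label{eq:sym}
\mathcal{YT}{\bf u}=\mathcal Y{\bf f},\qquad \mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^T\mathcal C_\alpha^{1/2}.
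\end{equation}

Section \ref{sec:main} constructs the transform and applies it to \eqref{eq:sym}. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The product formula is proved in Appendix \ref{app}.

\section{Main results}\label{sec:main}

Assumption \ref{as:1} is in force throughout, and $h$ is sufficiently small. The letters $C,c$ denote positive constants that depend only on the medium and $d$, and in Section \ref{sec:impl} also on $T$. Unmarked norms are Euclidean or spectral. Distances are measured in the maximum norm.

\subsection{Preliminaries for the construction of the transform}

We work in exact arithmetic. One operation is an arithmetic operation, a comparison, an elementary function, or a query about the medium. A query returns a value of $a$, $a_j$ or $\nabla a_j$, membership in $\Omega$ or $\Omega_j$, or the distance to $\Gamma$. A \emph{linear circuit} is a fixed sequence of additions and multiplications by precomputed scalars. Fix an integer $N\ge1/h$, and write $\widetilde O(W)$ for $O(W\log^C(N/\varepsilon))$.

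\begin{definition}
A matrix $X$ has \emph{cost $W$} if $\|X\|\le N^C$ and, for every $\varepsilon\in(0,1/2)$, one can generate in $\widetilde O(W)$ operations a linear circuit of size $\widetilde O(W)$ that applies a matrix within $\varepsilon$ of $X$. Inputs and outputs count towards the size.
\end{definition}

Costs add under sums and under products of boundedly many matrices. Reversing a circuit shows that $X^T$ has the same cost as $X$ \cite[Chapter 13]{BCS}.

Put $\delta^2=h^2/(8da_{\max})$ and $b_{\min}=a_{\min}/(8da_{\max})$. Let $G\subset\Z^d$ be finite, and let $b$ be either $a$ or one of the $a_j$, divided by $8da_{\max}$. On vectors that vanish outside $G$, define
\[
(Hv)(x)=\sum_{|y-x|_1=1}b_{xy}\big(v(x)-v(y)\big),\qquad b_{xy}=b\Big(h\frac{x+y}2\Big),\qquad B=I-\tfrac12H .
\]
Then $H$ is symmetric and $0\le H\le\frac12I$. For $G=\Omega_h$ and the coefficient $a$, we have $H=\delta^2A$. The range $[-1,1]$ for $B$ corresponds to the interval
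\[
\mathcal I=[0,4\delta^{-2}]
\]
for $A$. For $t\in\Z$, define the Chebyshev polynomials by $\cT_t(\cos\theta)=\cos t\theta$ and $\cS_t(\cos\theta)=\sin t\theta/\sin\theta$. Since $\cS_k=\sum_{i=0}^{k-1}\cT_{k-1-2i}$, an expansion in the $\cS_k$ is converted into one in the $\cT_t$ by partial sums, in linear time.

Let $B_1,B_2,J$ be matrices of compatible sizes, and let $E=B_1J-JB_2$. Then
\begin{equation}\label{eq:duhamel}
\cT_t(B_1)J-J\cT_t(B_2)=2\sideset{}{'}\sum_{s=0}^{t-1}\cS_{t-s}(B_1)\,E\,\cT_s(B_2),\qquad t\ge0,
\end{equation}
where the prime halves the term $s=0$. Indeed, both sides satisfy $D_0=0$, $D_1=E$ and $D_{t+1}-2B_1D_t+D_{t-1}=2E\cT_t(B_2)$.

The pairs ${\bf v}_t=(\cT_t(B)v,\cT_{t-1}(B)v)$ obey ${\bf v}_{t+1}=U{\bf v}_t$, where
\begin{equation}\label{eq:U}
U=\begin{bmatrix}2B&-I\\ I&0\end{bmatrix},\qquad
U^t=\cT_t(B)\begin{bmatrix}I&0\\0&I\end{bmatrix}+\cS_t(B)\begin{bmatrix}B&-I\\ I&-B\end{bmatrix}.
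\end{equation}
Thus $\|U^t\|\le1+2t$. Moreover, $U^t$ couples only points at distance at most $t$.

A \emph{cube} of side $\ell$ is a translate $Q\subset\Z^d$ of $\{1,\dots,\ell\}^d$. We write $Q^{(k)}$ for the set of lattice points within distance $k\ell$ of $Q$. Fix compact neighbourhoods of the sets $\overline{\Omega_j}$ inside those of Assumption \ref{as:1}, as large as needed when $a_j$ is constant. A cube is \emph{regular} if it lies in $G$, its convex hull scaled by $h$ lies in the $j$th of these neighbourhoods for some $j$, and $b$ is given there by $a_j$.

\begin{lemma}\label{lem:local}
Let $L$ be a power of two, and let $Q$ be a cube of side $L$ such that $Q^{(8)}$ is regular. Then the map ${\bf v}|_{Q^{(1)}}\mapsto(U^L{\bf v})|_Q$ has cost $L^d$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\subsection{Fast computation of traces}

\begin{definition}
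Let $\Sigma\subset G$ and $1\le\ell\le C/h$. The triple $(G,B,\Sigma)$ is \emph{admissible of size $\ell$} if
\begin{itemize}
\item[(i)] $G$ has diameter $O(\ell)$;
\item[(ii)] for every $L\ge1$, only $O(L\ell^{d-1})$ points of $G$ lie within distance $L$ of $\Sigma$;
\item[(iii)] every cube that meets $G$ but not $\Sigma$ is regular.
\end{itemize}
Its \emph{trace map} is $\mathcal V_k:v\mapsto\big((\cT_t(B)v)|_\Sigma\big)_{t=0}^{k}$.
\end{definition}

The transpose $\mathcal V_k^T$ sends sources $(g_t)$ supported on $\Sigma$ to $\sum_t\cT_t(B)g_t$.

Let $\Gamma_h$ be the set of lattice points $x$ with $\operatorname{dist}(hx,\Gamma)\le2h$. By Assumption \ref{as:1}, the triple $(\Omega_h,I-\delta^2A/2,\Gamma_h\cap\Omega_h)$ is admissible of size $1/h$. For (iii), note that a connected set that meets $\Omega_j$ and avoids $\Gamma$ lies in $\Omega_j$. Admissibility of size $1/h$ is preserved if we add to $\Sigma$ boundedly many points, or layers of bounded width along the faces of boundedly many cubes.

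\begin{lemma}\label{lem:trace}
For an admissible triple of size $\ell$ and $1/h\le k\le CN$, the map $\mathcal V_k$ has cost $k\ell^{d-1}$.
\end{lemma}
\begin{proof}
We adapt the recursion of \cite{Ahmad}. Let $\Sigma(r)$ be the set of points of $G$ within distance $r$ of $\Sigma$. For $L=1,2,4,\dots$, we define a procedure $\mathcal A_L$. Its input is ${\bf v}_t$ on $\Sigma(11L)$. Its output is ${\bf v}_{t+L}$ on $\Sigma(10L)$, together with ${\bf v}_{t+1},\dots,{\bf v}_{t+L}$ on $\Sigma$.

The procedure $\mathcal A_1$ is one multiplication by $U$. The procedure $\mathcal A_{2L}$ first computes ${\bf v}_{t+L}$ on $\Sigma(21L)$, and then ${\bf v}_{t+2L}$ on $\Sigma(20L)$. In each of these two stages, the points of $\Sigma(10L)$ are handled by $\mathcal A_L$. The remaining points are covered by disjoint cubes $Q$ of side $L$. Each such cube contains a point of $G\setminus\Sigma(10L)$, so $Q^{(8)}$ avoids $\Sigma$ and Lemma \ref{lem:local} applies. Unavailable input values are set to zero, which does not affect the exact values required. By (ii), the cubes have total volume $O(L\ell^{d-1})$. The work therefore satisfies
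\[
W_{2L}\le2W_L+\widetilde O(L\ell^{d-1}),
\]
and so $W_L=\widetilde O(L\ell^{d-1})$. We run $\mathcal A_L$ with $k\le L<2k$ and ${\bf v}_0=(v,Bv)$.

Suppose that Lemma \ref{lem:local} is used with accuracy $\varepsilon'$, and let $e_L$ be the error of $\mathcal A_L$. The sets $Q^{(1)}$ have bounded overlap, and each exact stage has norm $O(L^2)$. Hence $e_{2L}\le CL^2(e_L+\varepsilon')$ as long as $e_L+\varepsilon'\le1$. It is thus enough to take $\log(1/\varepsilon')=O(\log^2N+\log(1/\varepsilon))$.
\end{proof}

\begin{definition}
Let $X(q)$ be a matrix that depends linearly on a polynomial $q$ of degree at most $N$. We say that $X(q)$ has a \emph{fast diagonal form} if $X(q)=\Psi q(Z)\Phi$, with $\Phi,\Psi,Z$ independent of $q$. Here $\Phi$ and $\Psi$ have cost $Nh^{1-d}$, and $Z$ is an explicitly given diagonal matrix of order $O(Nh^{1-d})$ with entries in $[-1,1]$.
\end{definition}

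This property is preserved by sums of boundedly many terms. It is also preserved by multiplication with fixed matrices of cost $Nh^{1-d}$.

\begin{lemma}\label{lem:forms}
\begin{itemize}
\item[(a)] For an admissible triple, $q(B)\mathcal V_N^T$ has a fast diagonal form.
\item[(b)] Let $(G_i,B_i,\Sigma_i)$, $i=1,2$, be admissible. Suppose that $E=B_1J-JB_2$ is supported in $\Sigma_1\times\Sigma_2$ and has $O(1)$ nonzero entries per row, each of size $O(1)$. Then $q(B_1)J-Jq(B_2)$ has a fast diagonal form.
\end{itemize}
\end{lemma}
\begin{proof}
Write $q=\sum_{|t|\le N}c_t\cT_t$ with $c_{-t}=c_t$, and put $c_t=0$ for $|t|>N$. Let $N_*\in(4N,8N]$ be a power of two. The circulant matrix of order $N_*$ generated by $(c_t)$ is diagonalized by the FFT, and its eigenvalues are $q(\cos(2\pi j/N_*))$.

From $2\cT_s\cT_t=\cT_{s+t}+\cT_{s-t}$ we get
\[
q(B)\sum_{s=0}^N\cT_s(B)g_s=\sum_{t=-N}^{2N}\cT_{|t|}(B)\sum_{s=0}^Nc_{t-s}\,g_s .
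\]
From \eqref{eq:duhamel} we get
\[
q(B_1)J-Jq(B_2)=4\sum_{k=1}^N\cS_k(B_1)\sideset{}{'}\sum_{s=0}^{N-1}c_{k+s}\,E\,\cT_s(B_2).
\]
The Toeplitz matrix $(c_{t-s})$ and the Hankel matrix $(c_{k+s})$ are submatrices of the circulant, up to the order of the columns. They act separately at each of the $O(h^{1-d})$ points of $\Sigma$ or $\Sigma_1$. All other factors are independent of $q$. They are trace maps, their transposes, $E$, FFTs and partial sums, so Lemma \ref{lem:trace} gives the cost.
\end{proof}

The identity behind part (b) is of the kind used for low-rank updates of matrix functions \cite{BKS}.

\subsection{An escape estimate}

In this subsection, $Q$ is a cube of side $\ell$ that contains a point $y$ with $hy\in\Omega_j$. We take $G=Q^{(10)}$ and $b=a_j/(8da_{\max})$. Put $g=|\nabla b(hy)|_2$, and let $\Pi$ be multiplication by the indicator of $Q$. We call $Q$ \emph{small} if $\ell h\le c_1$, and \emph{good} if $\ell h\le c_1\min\{1,g\}$ for some such $y$. The constant $c_1>0$ is fixed by the next lemma. In particular, it is so small that $b$ is defined on all edges touching $G$ and $G$ is regular.

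\begin{lemma}\label{lem:apriori}
The following holds for sufficiently small $c_1$. Suppose that $Q$ is small and $0\le\lambda\le3b_{\min}$, or that $Q$ is good and $0\le\lambda\le4$. Put $\omega=\sqrt\lambda+1/\ell$. Then every $w$ supported in $Q^{(5)}$ satisfies
\[
h\omega\|w\|\le C\|(H-\lambda)w\| .
\]
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $c_1$. Let $R_i$ be the translation $(R_iz)(x)=z(x+e_i)$, and set
\[
D_i=\tfrac12(R_i-R_i^{-1}),\qquad \Delta=\sum_i(R_i-2I+R_i^{-1}),\qquad V(x)=\frac\lambda{b(hx)},\qquad K=-\Delta-V .
\]
Regard $b(hx)$ as a diagonal matrix. Taylor expansion of the entries gives
\[
b^{-1/2}(H-\lambda)b^{-1/2}=K+O(h^2).
\]
Since $h^2\le c_1h\omega$, it suffices to prove
\begin{equation}\label{eq:goal}
h\omega\|z\|\le3\|Kz\|
\end{equation}
for $z$ supported in $Q^{(5)}$. Write $\|Dz\|^2=\sum_i\|D_iz\|^2$. Telescoping in steps of two gives $\|z\|\le C\ell\|Dz\|$. For every operator $M$ we have
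\begin{equation}\label{eq:virial}
|\langle[K,M]z,z\rangle|\le\|Kz\|\,(\|Mz\|+\|M^*z\|).
\end{equation}
Take the Rellich multiplier $M=\sum_i(x_i-y_i)D_i$. Then $[-\Delta,M]=2\sum_iD_i^*D_i$ and $\|Mz\|+\|M^*z\|\le C\ell\|Dz\|$. Values of $V$ at neighbouring points differ by at most $C\lambda h(g+\ell h)$. Hence \eqref{eq:virial} yields
\begin{equation}\label{eq:rellich}
\|Dz\|^2\le C\ell^2\|Kz\|^2+C\lambda\,\ell h\,(g+\ell h)\|z\|^2 .
\end{equation}

\emph{Case 1: $Q$ is small and $\lambda\le3b_{\min}$.} If $\lambda\le c\ell^{-2}$ with $c$ small, the Poincar\'e inequality gives $\langle Kz,z\rangle\ge c\ell^{-2}\|z\|^2$. Hence $\omega\|z\|\le C\ell\|Kz\|$.

Otherwise, let $V_0=V(y)$, so that $V_0\asymp\lambda$ and $V_0\le3$. The symbol of $-\Delta$ is $\sigma=\sum_i\sigma_i$, where $\sigma_i=4\sin^2(\xi_i/2)$. If $|\sigma-V_0|\le V_0/6$, then $\sigma\le7/2$, and so $\sin^2\xi_i=\sigma_i(1-\sigma_i/4)\ge\sigma_i/8$. Therefore, for all $\xi$,
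\[
V_0\le10\sum_i\sin^2\xi_i+36(\sigma-V_0)^2/V_0 .
\]
Plancherel's theorem, the bound $|V-V_0|\le Cc_1\lambda$ and \eqref{eq:rellich} now give
\[
\lambda\|z\|^2\le C(\ell^2+\lambda^{-1})\|Kz\|^2+Cc_1\lambda\|z\|^2 .
\]
So again $\omega\|z\|\le C\ell\|Kz\|$. As $\ell h\le c_1$, this implies \eqref{eq:goal}.

\emph{Case 2: $Q$ is good and $3b_{\min}<\lambda\le4$.} Choose $i$ with $|\partial_ib(hy)|\ge g/\sqrt d$, and put $V'=V(\cdot+2e_i)-V$. The gradient of $b$ varies by at most $Cc_1g$ over the region. Hence $V'$ has constant sign on $Q^{(5)}$, and $chg\le|V'|\le Chg$ there. Take $M=R_i^2-I=2R_iD_i$. Then $[K,M]=V'R_i^2=V'+V'M$, so \eqref{eq:virial} gives
\[
chg\|z\|^2\le4\|Kz\|\|Dz\|+Chg\|Dz\|\|z\| .
\]
Suppose that $\|z\|=1$ and $\|Kz\|\le h$. Then \eqref{eq:rellich} gives $\|Dz\|\le C\sqrt{c_1}\,g$. Since $0<g\le C$, we obtain $c\le C\sqrt{c_1}$, which is false for small $c_1$. Thus $\|Kz\|\ge h\|z\|$, and \eqref{eq:goal} follows from $\omega\le3$.
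\end{proof}

Let $L_0=\lceil C_0/h\rceil$, where $C_0$ is a large constant. The average amount of a wave that lies outside $Q$ is measured by
\[
\mathcal G=\frac1{L_0}\sum_{t=1}^{L_0}\Pi\,\cT_t(B)(I-\Pi)\cT_t(B)\,\Pi .
\]

\begin{lemma}\label{lem:escape}
The following statements hold for sufficiently large $C_0$.
\begin{itemize}
\item[(a)] If $Q$ is good, then $c(h\ell)^2\Pi\le\mathcal G\le\Pi$.
\item[(b)] Let $Q$ be small. Let $\psi:[0,4]\to[0,1]$ satisfy $\psi\ge1/2$ on $[\frac52b_{\min},4]$. Then
\[
c(h\ell)^2\Pi\le\mathcal G+\Pi\psi(H)\Pi\le2\Pi .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The upper bounds follow from $\|\cT_t(B)\|\le1$. For the lower bounds, we prove a resolvent estimate and then pass to the time domain, following the method of \cite{BZ,Miller}.

Let $\lambda,\omega$ be as in Lemma \ref{lem:apriori}. For a vector $u$ on $G$, put $F=(H-\lambda)u$ and $u'=(I-\Pi)u$. Choose two cutoffs with values in $[0,1]$, first differences $O(\ell^{-1})$ and second differences $O(\ell^{-2})$. The cutoff $\chi$ equals $1$ on $Q^{(4)}$ and vanishes outside $Q^{(5)}$. The cutoff $\zeta$ equals $1$ on $Q^{(6)}\setminus Q^{(3)}$ and vanishes outside $Q^{(7)}\setminus Q^{(2)}$. Summation over the edges gives
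\[
\langle H\zeta u,\zeta u\rangle=\Re\langle Hu,\zeta^2u\rangle+\sum_{\{x,x'\}}b_{xx'}\big(\zeta(x)-\zeta(x')\big)^2\,\Re\big(u(x)\overline{u(x')}\big)
\le C\big(\omega\|u'\|+\|F\|/\omega\big)^2 .
\]
Both endpoints of an edge along which $\chi$ changes have $\zeta=1$. Hence $[H,\chi]u=[H,\chi]z$ with $z=\zeta u$. Moreover,
\[
([H,\chi]z)(x)=\sum_{x'}b_{xx'}\big(\chi(x)-\chi(x')\big)\big(z(x')-z(x)\big)+(H\chi)(x)\,z(x),
\]
and $|H\chi|\le C\ell^{-2}$. Since $\ell\omega\ge1$, it follows that $\|[H,\chi]u\|\le C(\omega\|u'\|/\ell+\|F\|)$. We apply Lemma \ref{lem:apriori} to $\chi u$ and use $\|u\|\le\|\chi u\|+\|u'\|$. This gives
\begin{equation}\label{eq:hautus}
\|u\|\le\frac C{h\omega}\|(H-\lambda)u\|+\frac C{h\ell}\|(I-\Pi)u\| .
\end{equation}

For (a), the estimate \eqref{eq:hautus} holds for all $\lambda\in[0,4]$. Let $v=\Pi v$ and $u_t=\cT_t(B)v$ for $t\in\Z$. Fix a smooth function $\eta$ with values in $[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put $\eta_t=\eta(t/L_0)$, $\gamma_t=\eta_t-\eta_{t-1}$ and $w_t=\eta_tu_t$. Then
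\[
w_{t+1}-2w_t+w_{t-1}+Hw_t=(\gamma_{t+1}u_{t+1}-\gamma_{t-1}u_{t-1})-(\gamma_t-\gamma_{t-1})u_{t-1}.
\]
Take the Fourier transform in $t$. At frequency $\vartheta$, the left side becomes $(H-\lambda)\widehat w$ with $\lambda=4\sin^2(\vartheta/2)$. The first bracket on the right acquires a factor of modulus $2|\sin\vartheta|\le2\omega$. For the last term we use $1/\omega\le\ell$. By \eqref{eq:hautus}, Plancherel's theorem and $\|u_t\|\le\|v\|$,
\[
\sum_t\|w_t\|^2\le\frac C{h^2}\Big(\frac1{L_0^2}+\frac{\ell^2}{L_0^4}\Big)L_0\|v\|^2+\frac{CL_0}{(h\ell)^2}\langle\mathcal Gv,v\rangle .
\]
The identity $2\cT_t^2-\cT_{2t}=1$ implies $\cT_t^2+\cT_{2t}^2\ge1/4$ on $[-1,1]$. Hence the left side is at least $cL_0\|v\|^2$. For large $C_0$ it absorbs the first term on the right, which proves (a).

For (b), the estimate \eqref{eq:hautus} holds for $\lambda\le3b_{\min}$. For $3b_{\min}<\lambda\le4$, the spectral theorem gives $\|u\|\le C\|(H-\lambda)u\|+2\|\psi(H)^{1/2}u\|$. So \eqref{eq:hautus} holds on all of $[0,4]$ once $2\|\psi(H)^{1/2}u\|$ is added to its right side. In the time-domain estimate, this adds at most $CL_0\langle\psi(H)v,v\rangle$, and (b) follows.
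\end{proof}

\subsection{Construction of the transform}

\begin{proposition}\label{prop:cube}
If $Q$ is good, then $q(B)\Pi$ has a fast diagonal form.
\end{proposition}
\begin{proof}
We may enlarge $N$ by a constant factor so that $N\ge2L_0$. Let $\Sigma$ consist of the outermost layer of $G=Q^{(10)}$ and the endpoints of the edges that leave $Q$. Then $(G,B,\Sigma)$ is admissible of size $\ell$, and $E=[B,\Pi]$ is supported in $\Sigma\times\Sigma$. By \eqref{eq:duhamel} and the identity $2\cT_t\cS_{t-s}=\cS_{2t-s}-\cS_s$,
\[
\mathcal Gv=\frac1{L_0}\Pi\sum_{t=1}^{L_0}\cT_t(B)\,[\cT_t(B),\Pi]\,\Pi v
=\frac1{L_0}\Pi\sum_{0\le s<t\le L_0}\big(\cS_{2t-s}(B)-\cS_s(B)\big)g_s .
\]
Here $g_s=E\cT_s(B)\Pi v$, halved for $s=0$. For $1\le k\le2L_0$, the coefficient of $\cS_k(B)$ in the last sum is
\[
\sum_{\substack{0\le s\le\min\{k-2,\,2L_0-k\}\\ s\equiv k\ ({\rm mod}\ 2)}}g_s\;-\;\max\{L_0-k,0\}\,g_k .
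\]
These coefficients are obtained from the trace of $\Pi v$ by partial sums. Hence $\mathcal G=\Pi\mathcal V_{2L_0}^T\mathcal K$ for a matrix $\mathcal K$. By Lemma \ref{lem:trace}, both $\mathcal K$ and $\mathcal G$ have cost $h^{-1}\ell^{d-1}$.

Let $\mathcal G^+$ be the inverse of $\mathcal G$ on the range of $\Pi$, extended by zero. By Lemma \ref{lem:escape}(a), the Hermitian part of a sufficiently accurate approximation of $\mathcal G$ has spectrum in $[c(h\ell)^2,2]$ on this range. Chebyshev iteration is a linear circuit, and it inverts this matrix in $\widetilde O(1/(h\ell))$ steps. Therefore $\mathcal G^+$ has cost
\[
(h\ell)^{-1}\cdot h^{-1}\ell^{d-1}=h^{-2}\ell^{d-2}\le h^{-d}.
\]
Here we use $d\ge2$: the poor conditioning on a tiny cube is offset by its small surface.

Finally, $\Pi=\mathcal G\mathcal G^+$ gives
\begin{equation}\label{eq:cube}
q(B)\Pi=\Big([q(B),\Pi]\,\mathcal V_{2L_0}^T+\Pi\,q(B)\mathcal V_{2L_0}^T\Big)\mathcal K\mathcal G^+ .
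\end{equation}
Lemma \ref{lem:forms}(b) applies to the first term, and Lemma \ref{lem:forms}(a) applies to the second.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let Assumption \ref{as:1} hold, let $h$ be sufficiently small, and let $N\ge1/h$.
\begin{itemize}
\item[(a)] Suppose that Assumption \ref{as:2} holds. Then there are matrices $\Phi,\Psi$ of cost $Nh^{1-d}$, and an explicit diagonal matrix $\Lambda$ of order $O(Nh^{1-d}\log(1/h))$ with entries in $\mathcal I$, such that
\[
p(A)=\Psi\,p(\Lambda)\,\Phi\qquad\text{for every polynomial $p$ of degree at most $N$.}
\]
\item[(b)] Without Assumption \ref{as:2}, for each $\varepsilon_0\in(0,1/2)$ there are such matrices, of cost $Nh^{1-d}\log(1/\varepsilon_0)$, for which every polynomial $p$ of degree at most $N$ satisfies
\[
\|p(A)-\Psi p(\Lambda)\Phi\|\le C\varepsilon_0\max_{\mathcal I}|p|+C\max\{|p(\lambda)|:\lambda\in\mathcal I,\ \lambda\ge2a_{\min}h^{-2}\}.
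\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $B_\Omega=I-\delta^2A/2$ and $q(z)=p(2(1-z)/\delta^2)$, so that $p(A)=q(B_\Omega)$. Put $G_j=\{x\in\Z^d:hx\in\Omega_j\}$. Let $Q_0\supset\Omega_h$ be a cube whose side is a power of two of order $1/h$.

(a) Suppose that $a_j$ is not constant. Its critical points in $\overline{\Omega_j}$ form a finite set $\mathcal Z_j$, and
\[
|\nabla a_j(x)|_2\ge c\min\{1,\operatorname{dist}(x,\mathcal Z_j)\},\qquad x\in\overline{\Omega_j}.
\]
Subdivide $Q_0$ dyadically. Stop at a cube if it misses $G_j$, is good, or is a single point. A cube of side $\ell$ that meets $G_j$ and is not good either has $\ell h\ge c$ or lies within distance $C\ell$ of $h^{-1}\mathcal Z_j$. There are $O(1)$ such cubes of each side. Hence $G_j$ is covered by $O(\log(1/h))$ disjoint good cubes and $O(1)$ exceptional points. If $a_j$ is constant, we use the single cube $Q_0$ instead.

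Let $Q$ be one of the cubes used for $G_j$. Let $B_Q$ be the matrix $B$ with coefficient $a_j$ on $Q^{(10)}$, and let $\Pi_Q$ be the indicator of $Q$. Then $q(B_Q)\Pi_Q$ has a fast diagonal form. This follows from Proposition \ref{prop:cube}, or from the discrete sine transform if $a_j$ is constant.

Let $J$ restrict a vector on $Q^{(10)}$ to $Q\cap G_j$ and extend it by zero to $\Omega_h$. Then
\begin{equation}\label{eq:glue}
q(B_\Omega)JJ^T=\big(q(B_\Omega)J-Jq(B_Q)\big)J^T+J\,q(B_Q)\Pi_Q\,J^T .
\end{equation}
The row and column indices of each nonzero entry of $B_\Omega J-JB_Q$ lie in $\Gamma_h$ or are endpoints of an edge leaving $Q$. For both matrices, let $\Sigma$ consist of the points of these two kinds in the index set. For $B_Q$, add the outermost layer of $Q^{(10)}$. Both triples are admissible of size $1/h$. By Lemma \ref{lem:forms}(b), the matrix \eqref{eq:glue} has a fast diagonal form.

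The projections $JJ^T$ sum to $I-\Pi_0$, where $\Pi_0$ is supported on $\Gamma_h$ and the exceptional points. The matrix $q(B_\Omega)\Pi_0$ has a fast diagonal form by Lemma \ref{lem:forms}(a), with a source at time $t=0$ only. Stacking these $O(\log(1/h))$ forms and setting $\Lambda=2(I-Z)/\delta^2$ proves (a).

(b) Cover each $G_j$ by $O(1)$ disjoint small cubes of side $\ell\asymp1/h$. Choose a polynomial $\psi$ of degree $O(\log(1/\varepsilon_0))$ that satisfies the conditions of Lemma \ref{lem:escape}(b) and is at most $\varepsilon_0$ on $[0,2b_{\min}]$. By Hoeffding's inequality, a Bernstein polynomial of the indicator of $[\frac94b_{\min},4]$ will do. On each cube put $\mathcal G_1=\mathcal G+\Pi\psi(H)\Pi$. Then $\|\mathcal G_1^+\|\le C$, and $\mathcal G_1^+$ has cost $h^{-d}\log(1/\varepsilon_0)$. We have
\[
q(B)\Pi=q(B)\mathcal G\mathcal G_1^++[q(B),\Pi]\psi(H)\mathcal G_1^++\Pi\,q(B)\psi(H)\mathcal G_1^+ .
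\]
The first two terms are treated as in \eqref{eq:cube}. Since $2b_{\min}\delta^{-2}=2a_{\min}h^{-2}$, the third term obeys the stated bound, and we discard it. The cubes are then assembled by \eqref{eq:glue}.
\end{proof}

\begin{remark}
For $N\asymp1/h$, the cost in Theorem \ref{thm:main}(a) is $m$, which is optimal up to logarithms. The matrix $p(\Lambda)$ is obtained from the Chebyshev coefficients of $p$ by fast multipoint evaluation \cite[Chapter 3]{BCS}. Thus $p(A)v$ is computed with error $\varepsilon\|v\|\max_{\mathcal I}|p|$ in $O(m\log^C(m/\varepsilon))$ operations. The entries of $\Lambda$ are in general not eigenvalues of $A$, and $\Phi$ is not claimed to be an isometry. Part (b) shows that Assumption \ref{as:2} is needed only for grid-scale waves. Its threshold corresponds to about four grid points per wavelength where $a=a_{\min}$.
\end{remark}

\subsection{Convergence analysis of the preconditioned MINRES method}

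Since the transform is applied approximately, we need a version of the convergence theorem of \cite{LinHon} with an explicit $\alpha$ and an explicit tolerance. For $\lambda\ge0$, put $\mu=1+\tau^2\lambda/2$ and $\cos\vartheta=1/\mu$, and define
\[
F(w,\lambda)=(1+w^2)\mu-2w=\mu(1-we^{\ii\vartheta})(1-we^{-\ii\vartheta}).
\]
For $|w|<1$ both factors have positive real part, so $F\notin(-\infty,0]$.

\begin{lemma}\label{lem:minres}
Let $\nu\in(0,1)$ and $\alpha=\nu^2/(8n^2)$. Let $\mathcal S$ be a real matrix with
\[
\|\mathcal S-\mathcal C_\alpha^{-1/2}\|\le\frac{\nu^2}{10n\|\mathcal T\|}.
\]
Then $\mathcal P=(\mathcal S\mathcal S^T)^{-1}$ is symmetric positive definite. The residuals of MINRES for \eqref{eq:sym} with the preconditioner $\mathcal P$ satisfy
\begin{equation}\label{eq:rate}
\|{\bf r}_k\|_{\mathcal P^{-1}}\le2\nu^{k-1}\|{\bf r}_0\|_{\mathcal P^{-1}} .
\end{equation}
\end{lemma}
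\begin{proof}
In an orthonormal eigenbasis of $A$, the matrix $\mathcal C_\alpha$ splits into the blocks $F(Z_\alpha,\lambda)$. The Taylor coefficients of $\mu^{1/2}F(\cdot,\lambda)^{-1/2}$ are Legendre polynomials evaluated at $1/\mu$, so they lie in $[-1,1]$. Since $\|Z_\alpha\|\le1$ and $Z_\alpha^n=\alpha I$, we have
\[
\|F(Z_\alpha,\lambda)^{-1/2}\|\le\frac{n}{(1-\alpha)\sqrt\mu},\qquad \|F(Z_\alpha,\lambda)-F(Z_0,\lambda)\|\le3\alpha\mu .
\]
As in \cite{LinHon}, the relation $Z_\alpha^TY_n=Y_nZ_\alpha$ gives
\[
(\mathcal C_\alpha^{-1/2})^T\mathcal{YT}\mathcal C_\alpha^{-1/2}=\mathcal Y-\mathcal Y\mathcal C_\alpha^{-1/2}(\mathcal C_\alpha-\mathcal T)\mathcal C_\alpha^{-1/2}.
\]
The last term has norm at most $3\alpha n^2/(1-\alpha)^2\le\nu^2/2$. Replacing $\mathcal C_\alpha^{-1/2}$ by $\mathcal S$ changes the left side by at most $\nu^2/2$. So the eigenvalues of $\mathcal S^T\mathcal{YT}\mathcal S$ lie within $\nu^2$ of $\pm1$, and $\mathcal S$ is invertible. For this spectrum, the two-interval MINRES bound \cite[Theorem 6.13]{ESW} gives the reduction factor $2(\nu^2)^{\lfloor k/2\rfloor}\le2\nu^{k-1}$.
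\end{proof}

\subsection{Implementations}\label{sec:impl}

We first show that a degree of about $1/h$ suffices for every time step size.

\begin{lemma}\label{lem:approx}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and take $N=\lceil Ch^{-1}\log(mn/\varepsilon)\rceil$ in Theorem \ref{thm:main}(a), with $C$ large. Then, for $|w|\le e^{-1/n}$ and $\gamma\in\{\frac12,1\}$,
\[
\|F(w,A)^{-\gamma}-\Psi F(w,\Lambda)^{-\gamma}\Phi\|\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Write $F=\frac{\tau^2}2(1+w^2)(\lambda+s(w)^2)$. Since $F\ne0$ for $\lambda\ge0$, the function $s$ can be chosen holomorphic in the unit disc with $\Re s>0$. We have $s(0)=\sqrt2/\tau$, so Harnack's inequality gives $\Re s(w)\ge1/(2T)$ for $|w|\le e^{-1/n}$.

Consider the filled Bernstein ellipse of $\mathcal I$ given by $\lambda=4\delta^{-2}\sin^2(\theta/2)$ with $|\Im\theta|\le ch$. For small $c$, we have $|\Im\sqrt\lambda|\le1/(4T)$ there. Hence
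\[
|\lambda+s^2|=|s+\ii\sqrt\lambda|\,|s-\ii\sqrt\lambda|\ge(4T)^{-2},\qquad |F|\ge cn^{-3}.
\]
Thus $F^{-\gamma}$ extends holomorphically to the ellipse and is $O(n^3)$ there. By \cite[Theorem 8.2]{ATAP}, it is within $Cn^3h^{-1}e^{-chN}$ of a polynomial of degree $N$ on $\mathcal I$. The claim follows from Theorem \ref{thm:main}(a) and $\|\Psi\|\|\Phi\|\le N^C$.
\end{proof}

Write $Z_\alpha=D_\alpha^{-1}\mathbb F\operatorname{diag}(w_k)\mathbb F^*D_\alpha$, where $\mathbb F$ is the Fourier matrix, $D_\alpha=\operatorname{diag}(\alpha^{(k-1)/n})_{k=1}^n$ and $|w_k|=\alpha^{1/n}$. The three-step procedure of \cite{LinHon} now carries over, with $\Phi$ and $\Psi$ in place of the sine transform:
\begin{align*}
&\text{Step 1: }\ \widetilde{\bf y}=(\mathbb F^*D_\alpha\otimes\Phi)\,{\bf y};\\
&\text{Step 2: }\ \widetilde{\bf z}=\operatorname{blockdiag}\big(F(w_k,\Lambda)^{-1/2}\big)_{k=1}^n\,\widetilde{\bf y};\\
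&\text{Step 3: }\ {\bf z}=(D_\alpha^{-1}\mathbb F\otimes\Psi)\,\widetilde{\bf z}.
\end{align*}
Step 2 is a diagonal scaling. In each of Steps 1 and 3, the $n$ spatial transforms are independent.

\begin{theorem}\label{thm:wave}
Let $d\ge2$, let Assumptions \ref{as:1} and \ref{as:2} hold, and fix $T$. The following statements hold for all sufficiently small $h$ and all $n\ge3$.
\begin{itemize}
\item[(a)] For each $\nu\in(0,1)$, Steps 1--3 yield a symmetric positive definite preconditioner for which \eqref{eq:rate} holds. Its setup and each MINRES iteration take $O(mn\log^C(mn/\nu))$ operations.
\item[(b)] Let ${\bf f}=\phi\otimes g$ with unit vectors $\phi\in\mathbb C^n$ and $g\in\mathbb C^m$. Let ${\bf U}=[{\bf u}^{(1)},\dots,{\bf u}^{(n)}]\in\mathbb C^{m\times n}$ contain the solution of $\mathcal T{\bf u}={\bf f}$. For any unit vectors $z\in\mathbb C^n$ and $v\in\mathbb C^m$, the products ${\bf U}z$ and $v^T{\bf U}$ can be computed to accuracy $\varepsilon$ in $O((m+n)\log^C(mn/\varepsilon))$ operations, including the setup.
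\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $\alpha$ from Lemma \ref{lem:minres}, so that $|w_k|\le e^{-1/n}$. By Lemma \ref{lem:approx}, Steps 1--3 with sufficiently accurate circuits apply a matrix within $2\varepsilon/\alpha$ of the real matrix $\mathcal C_\alpha^{-1/2}$. Let $\mathcal S$ be its real part. We apply $\mathcal S^T$ by the reversed circuit. The choice $\varepsilon=(\nu/(mn))^C$ meets the tolerance of Lemma \ref{lem:minres}.

(b) We have $F(w,\lambda)^{-1}=\sum_{t\ge0}\rho_t(\lambda)w^t$ with $\rho_t(\lambda)=\mu^{-1}\cS_{t+1}(1/\mu)$. Hence ${\bf u}^{(k)}=\sum_{t=0}^{k-1}\phi_{k-t}\rho_t(A)g$. Cauchy's formula on $|w|=e^{-1/n}$ and Lemma \ref{lem:approx} give $\|\rho_t(A)-\Psi\rho_t(\Lambda)\Phi\|\le e\varepsilon$ for $t<n$. Up to an error $O(n\varepsilon)$, therefore,
\[
{\bf U}=\Psi\,\operatorname{diag}(\Phi g)\,\big[\rho_t(\Lambda_{ii})\big]_{i,t}\,\big[\phi_{k-t}\big]_{t,k},
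\]
where $\phi_j=0$ for $j\le0$. The last factor is Toeplitz. Up to a row scaling and partial sums, the third factor evaluates a Laurent polynomial of degree less than $n$ at the points $e^{\ii\vartheta}$ belonging to the entries of $\Lambda$. Fast multipoint evaluation does this by a linear circuit of nearly linear size. All four factors have polynomially bounded norms, and their circuits can be reversed. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples illustrate the assumptions. We report no numerical experiments.

\begin{example}
The variable-coefficient test problem of \cite{LinHon} has $\Omega=(0,1)^2$ and
\[
a(x)=(30+\sin^2x_1)(30+\sin^2x_2).
\]
The only critical point in $\overline\Omega$ is the origin, where the Hessian is $60I_2$. Both assumptions hold with $\Gamma=\partial\Omega$. Theorem \ref{thm:wave}(a) therefore applies to this problem with its true coefficient.
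\end{example}

\begin{example}
Let a Lipschitz domain in $(0,1)^3$ be divided into finitely many Lipschitz subdomains. On each of them, let $a$ be an affine function that is positive on the closure. Both assumptions hold, whatever the corners and jumps. Take $n\asymp1/h$ and $f(x,t)=\phi(t)g(x)$, with an arbitrary signal $\phi$ and an arbitrary profile $g$. The initial conditions alter only the first two blocks of ${\bf f}$, so ${\bf f}$ is a sum of three tensor products. The all-at-once system has order $n^4$ unknowns. By Theorem \ref{thm:wave}(b), any snapshot, or the full record at any receiver, takes only $O(n^3\log^C(n/\varepsilon))$ operations.
\end{example}

\section{Conclusions}\label{sec:con}

For the piecewise analytic media of Assumptions \ref{as:1} and \ref{as:2}, in any fixed dimension $d\ge2$, we have constructed a transform of nearly linear cost that diagonalizes all polynomials of degree $O(1/h)$ in the spatial matrix. It takes the place of the sine transform in the ABAC preconditioner. For separable sources, it also gives access to the space-time solution at far less than the cost of writing that solution down.

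The results are asymptotic. The powers of the logarithm are large, rounding errors have not been analyzed, and the recursion of Lemma \ref{lem:trace} is sequential within each spatial transform. We do not know whether Assumption \ref{as:2} can be removed from Theorem \ref{thm:main}(a).

\appendix
\section{Proof of Lemma \ref{lem:local}}\label{app}

In the Fourier basis, a difference operator with a trigonometric polynomial coefficient is banded and has slowly varying diagonals. We first factor the exponential of such a matrix. The construction is of Zassenhaus type, as in \cite{BIKS}, and its error is estimated by commutators, as in \cite{Childs}. The polynomial number of factors has a classical counterpart in kick factorizations of symplectic maps \cite{Irwin}. For recent work on the length of general product formulae, see \cite{MDK}.

\subsection{A product formula}

Let $M\ge2$ be a power of two, and let $r>0$. A \emph{symbol} is a finite formal sum $X=\sum_{j\in\Z^d}P_jf_j$. Each $f_j$ is bounded and holomorphic on the tube $|\Im\xi|_\infty<r$, and $M$-periodic in every variable. Put $f^\#(\xi)=\overline{f(\bar\xi)}$, and define
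\[
(P_jf)(P_lg)=P_{j+l}\,f(\cdot+l)\,g,\qquad (P_jf)^*=P_{-j}\,f^\#(\cdot-j),\qquad \|X\|_r=\sum_j\sup|f_j| .
\]
A symbol acts on $\ell^2(\Z_M^d)$ by $Xe_\xi=\sum_jf_j(\xi)e_{\xi+j}$. This action respects products and adjoints, and $\|X\|\le\|X\|_r$. The \emph{width} of $X$ is the largest $|j|_1$ that occurs. We have
\[
[P_jf,P_lg]=P_{j+l}\big((f(\cdot+l)-f)\,g-f\,(g(\cdot+j)-g)\big).
\]
For symbols of widths $k_1,k_2$ and for $0<s<r$, Cauchy's estimate therefore gives
\begin{equation}\label{eq:comm}
\|[X,Y]\|_{r-s}\le\frac{k_1+k_2}{s}\|X\|_r\|Y\|_r .
\end{equation}

Call a symbol \emph{elementary} if it is a real multiple of $W-W^*$, where $W=P_ju$ and $|u|=1$ on $\mathbb R^d$. On each cycle of the permutation $\xi\mapsto\xi+j$, the matrix $W$ is diagonally similar to a multiple of the cyclic shift. So the exponential of an elementary symbol is applied by FFTs in $O(M^d\log M)$ operations.

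\begin{proposition}\label{prop:product}
Let $X=-X^*$ have width at most $k$, where $k\ge1$, and let $\|X\|_r\le\varrho$ with $\varrho>0$. Put
\[
\mathcal N=(1+\varrho/r)\big(k\log((2+\varrho)k/\varepsilon)\big)^C .
\]
Then $e^X$ is within $\varepsilon$ of a product of $O(\mathcal N)$ exponentials of elementary symbols. Given the values of the $f_j$ on $\Z_M^d$, this product can be generated and applied in $O(\mathcal NM^d\log M)$ operations.
\end{proposition}
\begin{proof}
Fix an integer $p\ge1$, and put $\Theta=8(2pk+1)^d$ and $\beta=4p^2k/r$.

\emph{Splitting a symbol.} Let $Y=-Y^*=\sum_jP_jf_j$ have width at most $pk$ and norm at most $\gamma>0$ on some tube. Write $f_j=g_1+\ii g_2$ with $g_1=(f_j+f_j^\#)/2$ and $g_2=(f_j-f_j^\#)/(2\ii)$. Each $g\in\{g_1,g_2\}$ equals $\gamma(u_++u_-)$, where
\[
u_\pm=\frac g{2\gamma}\pm\ii\sqrt{1-\frac{g^2}{4\gamma^2}} .
\]
These functions are holomorphic and bounded by $2$ on the tube, and they are unimodular on $\mathbb R^d$. Since $Y=(Y-Y^*)/2$, the symbol $Y$ is a sum of at most $\Theta/2$ elementary symbols. Their widths do not exceed that of $Y$, and their norms sum to at most $\Theta\gamma$.

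\emph{Graded norms.} For $1\le q\le2p$, let $r_q=r(1-\frac{q-1}{2p})$. For a symbol of width at most $qk$, put $|Y|_q=\beta\|Y\|_{r_q}$. By \eqref{eq:comm},
\begin{equation}\label{eq:graded}
|[Y,Y']|_{q+q'}\le|Y|_q\,|Y'|_{q'},\qquad q+q'\le2p .
\end{equation}
Let $y(t)=\sum_{q\ge1}y_qt^q$ be the formal solution of
\[
y=\Theta(\beta\varrho t+e^y-1-y).
\]
Its coefficients are positive. Iterating this equation from $y=0$ and using $e^y-1-y\le y^2$ on $[0,1]$ shows that $y(t_0)\le1/(2\Theta)$ at $t_0=1/(4\Theta^2\beta\varrho)$.

\emph{Order conditions.} We construct $V(t)=\prod_\nu\exp(t^{q_\nu}Y_\nu)$, where $Y_\nu$ is elementary and has width at most $q_\nu k$. The degrees $q_\nu\le p$ are nondecreasing from left to right. We have
\begin{equation}\label{eq:logder}
tV'V^{-1}=\sum_\nu q_\nu t^{q_\nu}\exp(t^{q_1}\operatorname{ad}Y_1)\cdots\exp(t^{q_{\nu-1}}\operatorname{ad}Y_{\nu-1})\,Y_\nu .
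\end{equation}
The coefficient of $t^q$ is $q\sum_{q_\nu=q}Y_\nu+F_q$, where $F_q$ is a real combination of nested commutators of factors of lower degree. We choose the factors inductively so that $\sum_{q_\nu=q}|Y_\nu|_q\le y_q$.

For $q=1$, split $X$ with $\gamma=\varrho$. For $2\le q\le p$, write $[t^q]$ for the coefficient of $t^q$. By \eqref{eq:graded} and the induction hypothesis,
\[
|F_q|_q\le[t^q]\,ty'(e^y-1)=q\,[t^q](e^y-1-y)=qy_q/\Theta .
\]
So we may split $-F_q/q$ with $\gamma=y_q/(\Theta\beta)$. With these choices, \eqref{eq:logder} agrees with $tX$ through degree $p$.

\emph{Remainder.} Let $0\le t\le t_0$. Expand each term of \eqref{eq:logder} from the innermost exponential outwards, and stop each Taylor expansion when the total degree first exceeds $p$. The first omitted term has degree at most $2p$. Unitary conjugation preserves the spectral norm, so each Taylor remainder is bounded by the norm of its first omitted term. These are distinct terms of the formal series, which is majorized by $\beta^{-1}t(e^y)'$. Consequently,
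\[
\|V(t)-e^{tX}\|\le\int_0^t\|V'V^{-1}-X\|\,ds\le\beta^{-1}\sum_{q>p}t^q\,[t^q]e^y\le\beta^{-1}(t/t_0)^{p+1}.
\]
For $s_0=\lceil2/t_0\rceil$, this gives $\|V(1/s_0)^{s_0}-e^X\|\le4\Theta^2\varrho\,2^{-p}$. The right side is at most $\varepsilon$ for some $p=O(\log((2+\varrho)k/\varepsilon))$. The product has at most $s_0p\Theta$ factors, and $s_0\le1+32\Theta^2p^2k\varrho/r$.

Finally, the $F_q$ are obtained from truncated power series by a number of symbol products that is polynomial in $p$ and $k$. Only values on $\Z_M^d$ are needed, because the bounds $\gamma$ are known in advance. Each product takes $O(\Theta^2M^d)$ operations.
\end{proof}

\subsection{The periodic propagator}

\begin{lemma}\label{lem:periodic}
Let $b$ be a real trigonometric polynomial on $\mathbb R^d/\Z^d$ with frequencies $|j|_1\le k$, where $k\ge1$. Suppose that $b_{\min}/2\le b\le\bar b:=1/(4d)$. Let $H$ be the periodic difference matrix on $\Z_M^d$ with edge coefficients $b((x+e_i/2)/M)$. For $0\le L\le M$, a linear circuit that applies $\cT_L(I-H/2)$ to accuracy $\varepsilon$ can be generated in $O(M^d(k\log(M/\varepsilon))^C)$ operations.
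\end{lemma}
\begin{proof}
We have $0\le H\le I$ and $\cT_L(I-H/2)=\cos(L\theta(H))$, where
\[
\theta(x)=2\arcsin(\sqrt x/2)=\sqrt x\,\varphi(x),\qquad \varphi(x)=\sum_{q\ge0}\varphi_qx^q,\qquad 0<\varphi_q\le4^{-q}.
\]
It suffices to treat $e^{\ii L\theta(H)}$, since the opposite sign is handled in the same way. For an integer $D\ge1$ and $\kappa_\nu=e^{\nu/D}$,
\begin{equation}\label{eq:quad}
\sqrt x=\frac2{\pi D}\sum_{|\nu|\le D^2}\frac{\kappa_\nu x}{x+\kappa_\nu^2}+O(e^{-D})\qquad\text{uniformly on }[0,1].
\end{equation}
Indeed, this is the truncated trapezoidal rule for $\sqrt x=\frac{\sqrt x}\pi\int_{\mathbb R}\operatorname{sech}(u-\log\sqrt x)\,du$. By Poisson summation, the untruncated rule has relative error $O(e^{-\pi^2D})$. The truncation error is $O(e^{-D})$ because $xe^u/(x+e^{2u})\le e^{-|u|}$.

Functions of $H$ commute. Hence $e^{\ii L\theta(H)}$ is within $O(Le^{-D})$ of the product, over $\kappa=\kappa_\nu$, of the exponentials of
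\begin{equation}\label{eq:gen}
\frac{2\ii L}{\pi D}\,\varphi(H)\,\kappa H(H+\kappa^2)^{-1}.
\end{equation}
Fix $\kappa$, and put $\kappa_*=\min\{\kappa,1\}$ and $r=cM\kappa_*$ with $c$ small. We approximate \eqref{eq:gen} by a symbol on the tube of width $r$.

In the Fourier basis, $H$ is the symbol $\sum_id_i^\#b_id_i$, where $d_i=e^{2\pi\ii\xi_i/M}-1$ and $b_i=\sum_j\widehat b_je^{\pi\ii j_i/M}P_j$. For a symbol $X$ and a point $\zeta$ of the tube, define $X^\zeta$ on $\ell^2(\Z^d)$ by
\[
X^\zeta e_\xi=\sum_jf_j(\xi+\zeta)e_{\xi+j}.
\]
The map $X\mapsto X^\zeta$ is multiplicative, and $|f_j(\zeta)|\le\|X^\zeta\|$. Each $b_i^\zeta$ is a Hermitian Laurent operator with spectrum in $[b_{\min}/2,\bar b]$.

Let $s_i=2\sin(\pi\xi_i/M)$, so that $d_i^\#d_i=s_i^2$. On the tube, $|d_i|,|d_i^\#|\le e^{\pi c}|s_i|$ and $|\Im s_i|\le7c\kappa_*$. For small $c$, it follows that $\|H^\zeta\|\le2$ and
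\[
\Re\Big(\kappa^2+\bar b\sum_is_i^2\Big)\ge\frac{\kappa^2}2+\bar b\sum_i|s_i|^2 .
\]
Put $g=(\kappa^2+\bar b\sum_is_i^2)^{-1/2}$ and $E=\sum_ig\,d_i^\#(\bar b-b_i)d_i\,g$. Then $g(H+\kappa^2)g=I-E$. By the Cauchy--Schwarz inequality,
\[
\|E^\zeta\|\le e^{2\pi c}\Big(1-\frac{b_{\min}}{2\bar b}\Big)\le1-\gamma,\qquad\gamma=\frac{b_{\min}}{4\bar b},
\]
and the same bound holds for the matrix $E$. The symbol $R=\kappa^2g\sum_{q<D}E^qg$ therefore satisfies $\|R^\zeta\|\le2/\gamma$. As a matrix, it is within $(1-\gamma)^D/\gamma$ of $\kappa^2(H+\kappa^2)^{-1}$.

In \eqref{eq:gen}, replace $\kappa H(H+\kappa^2)^{-1}$ by $\kappa(I-R)$ if $\kappa\le1$, and by $\kappa^{-1}HR$ if $\kappa>1$. Truncate $\varphi$ after $D$ terms, and take the skew-adjoint part. The resulting symbol $X$ has width at most $2Dk$, and $\|X^\zeta\|\le CM\kappa_*$. Hence
\[
\|X\|_r\le\varrho:=C(Dk)^dM\kappa_*,\qquad \varrho/r\le C(Dk)^d .
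\]
As a matrix, $X$ differs from \eqref{eq:gen} by $O(Me^{-cD})$. Both are skew-Hermitian, so their exponentials differ by no more than this. We take $D=O(\log(M/\varepsilon))$ and apply Proposition \ref{prop:product} to each of the $2D^2+1$ symbols.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The values of $U^L{\bf v}$ on $Q$ depend only on the data and the edge coefficients in $Q^{(1)}$. We may therefore work on a periodic grid with $M=8L$ points per direction. Let $x_0$ be the centre of $Q$. Fix a Gevrey cutoff $\chi$ of order two, with values in $[0,1]$, that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. The periodic function
\[
\widetilde b(x)=\chi(x)\,b\big(h(x_0+Mx)\big)+(1-\chi(x))\,b_{\min}
\]
reproduces the coefficients in $Q^{(1)}$ after a translation. Since $Q^{(8)}$ is regular, we have $Mh\le C$ and $|\partial^\beta\widetilde b|\le C^{|\beta|+1}(\beta!)^2$ for all multi-indices $\beta$. The Fourier coefficients of $\widetilde b$ are thus $O(\exp(-c|j|_1^{1/2}))$. Trigonometric interpolation of degree $k=O(\log^2(1/\varepsilon'))$ then approximates $\widetilde b$ uniformly within $\varepsilon'$. By \eqref{eq:duhamel} with $J=I$, this changes $\cT_t(B)$ by $O(t^2\varepsilon')$.

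Lemma \ref{lem:periodic} now gives circuits for $\cT_t(B)$ with $t=1,2,4,\dots,L$. The identity $\cS_L=\prod_{2^i<L}2\cT_{2^i}$ and \eqref{eq:U} give a circuit for $U^L$. Errors are amplified by at most a fixed power of $M$, so $\varepsilon'=c\varepsilon M^{-C}$ suffices.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ahmad} Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory and Y. Zhu. Fast stencil computations using fast Fourier transforms. arXiv:2105.06676, 2021.
\bibitem{BIKS} P. Bader, A. Iserles, K. Kropielnicka and P. Singh. Effective approximation for the semiclassical Schr\"odinger equation. \emph{Found. Comput. Math.}, 14:689--720, 2014.
\bibitem{BKS} B. Beckermann, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions. \emph{SIAM J. Matrix Anal. Appl.}, 39:539--565, 2018.
\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
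\bibitem{BZ} N. Burq and M. Zworski. Geometric control in the presence of a black box. \emph{J. Amer. Math. Soc.}, 17:443--471, 2004.
\bibitem{Childs} A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu. Theory of Trotter error with commutator scaling. \emph{Phys. Rev. X}, 11:011020, 2021.
\bibitem{DY} L. Demanet and L. Ying. Wave atoms and time upscaling of wave equations. \emph{Numer. Math.}, 113:1--71, 2009.
\bibitem{DSC} L. Demanet and L. Ying. Discrete symbol calculus. \emph{SIAM Rev.}, 53:71--104, 2011.
\bibitem{DHR} J. R. Driscoll, D. M. Healy and D. N. Rockmore. Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. \emph{SIAM J. Comput.}, 26:1066--1099, 1997.
\bibitem{ESW} H. Elman, D. Silvester and A. Wathen. \emph{Finite Elements and Fast Iterative Solvers}. Oxford University Press, 2005.
\bibitem{GWZ} M. J. Gander, S.-L. Wu and T. Zhou. Time parallelization for hyperbolic and parabolic problems. \emph{Acta Numer.}, 34, 2025.
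\bibitem{Gregory} A. Gregory. Fast stencil computations on a single arbitrarily moving interval. arXiv:2609.14879, 2026.
\bibitem{IZ} J. A. Infante and E. Zuazua. Boundary observability for the space semi-discretizations of the 1-D wave equation. \emph{M2AN Math. Model. Numer. Anal.}, 33:407--438, 1999.
\bibitem{Irwin} J. Irwin. A multi-kick factorization algorithm for nonlinear maps. Report SSC-228, 1989.
\bibitem{LP} P. D. Lax and R. S. Phillips. \emph{Scattering Theory}. Academic Press, 1967.
\bibitem{LinHon} X.-L. Lin and S. Hon. A block $\alpha$-circulant based preconditioned MINRES method for wave equations. arXiv:2306.03574, 2023.
\bibitem{LLH} X.-L. Lin, C. Li and S. Y. Hon. On the GMRES convergence theory of block $\alpha$-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs. arXiv:2612.23872, 2026.
\bibitem{Lions} J.-L. Lions. Exact controllability, stabilization and perturbations for distributed systems. \emph{SIAM Rev.}, 30:1--68, 1988.
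\bibitem{LiuWu} J. Liu and S.-L. Wu. A fast block $\alpha$-circulant preconditioner for all-at-once systems from wave equations. \emph{SIAM J. Matrix Anal. Appl.}, 41:1912--1943, 2020.
\bibitem{MPW} E. McDonald, J. Pestana and A. Wathen. Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations. \emph{SIAM J. Sci. Comput.}, 40:A1012--A1033, 2018.
\bibitem{Miller} L. Miller. Controllability cost of conservative systems: resolvent condition and transmutation. \emph{J. Funct. Anal.}, 218:425--444, 2005.
\bibitem{MDK} K. Murota, J. W. Dai and B. Koczor. Product formulae with exponentially improved overhead. arXiv:2611.37887, 2026.
\bibitem{PW} J. Pestana and A. J. Wathen. A preconditioned MINRES method for nonsymmetric Toeplitz matrices. \emph{SIAM J. Matrix Anal. Appl.}, 36:273--288, 2015.
\bibitem{ATAP} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
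\end{thebibliography}

\end{document}
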